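# Minimum-Volume Enclosing Ellipsoids: A Faster Randomized Algorithm and Nearly Tight Core-Set Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Yildirim compute a $(1+\epsilon)$-approximation to the minimum-volume enclosing ellipsoid of $n$ points in $\mathbb R^d$, together with a core set of $O(d^2/\epsilon)$ points, in $O(nd^3/\epsilon)$ operations. For all $n$ and all $\epsilon\in(0,1]$, we obtain the same output by a Las Vegas algorithm in $\tilde O(nd^{\omega-1}\epsilon^{-1/3}+d^{\omega+1}/\epsilon)$ expected real-number operations, where $\omega$ is an exponent of matrix multiplication. For fixed $\epsilon$ and $n\ge d^2$, this is, up to logarithms, the cost of checking one ellipsoid by square matrix products. We also show that there always exists an $\epsilon$-core set of at most $d+\lceil d(d+1)/(2+4\log(1+\epsilon))\rceil$ points. For fixed $\epsilon\le 1/100$ and $d\to\infty$, some inputs require $(1/2-\epsilon-15\epsilon^{3/2}-o(1))d^2$ points, so this size is optimal to first order in $\epsilon$.

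**Key Words.** Löwner ellipsoids, core sets, randomized algorithms, matrix multiplication.

## 1. Introduction

Let $\mathcal S=\{p^1,\dots,p^n\}\subseteq\mathbb R^d$ have affine hull $\mathbb R^d$, and let MVEE($\mathcal S$) be the ellipsoid of least volume containing it. Computing this ellipsoid is a basic task in optimal design, statistics, and convex optimization (Ref. 1). An ellipsoid $\mathcal E\supseteq\mathcal S$ is a *$(1+\epsilon)$-approximation* if $\operatorname{vol}\mathcal E\le(1+\epsilon)\operatorname{vol}\mathrm{MVEE}(\mathcal S)$. A subset $\mathcal X\subseteq\mathcal S$ is an *$\epsilon$-core set* if some ellipsoid $\mathcal E\supseteq\mathcal S$ has $\operatorname{vol}\mathcal E\le(1+\epsilon)\operatorname{vol}\mathrm{MVEE}(\mathcal X)$.

Building on Khachiyan (Ref. 2), Kumar and Yildirim (Ref. 3) find both objects in $O(nd^3/\epsilon)$ operations, with $|\mathcal X|=O(d^2/\epsilon)$; see also Ref. 4. Later papers often measure accuracy by a dilation factor $1+\delta$, which corresponds to $\delta$ of order $\epsilon/d$. At that accuracy, the method of Cohen, Cousins, Lee, and Yang (Ref. 5) takes $\tilde O(nd^\omega/\epsilon)$ operations. The bound of Woodruff and Yasuda (Ref. 6) for $n\gg d$ contains the term $nd^2/\epsilon$. Interior-point methods take $O(n^{3.5}\log(n/\epsilon))$ operations (Ref. 2), and the high-accuracy bounds of Ref. 7 depend on the conditioning of the instance. For $n\ge d^2$, every published worst-case bound that we know is at least of order $nd^2$.

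Our algorithm takes

$$\tilde O\big(nd^{\omega-1}\epsilon^{-1/3}+d^{\omega+1}/\epsilon\big)\tag{1}$$

expected operations, with no assumption relating $n$, $d$, and $\epsilon$. Up to logarithms, (1) improves the bound of Ref. 5 by the factor $\min\{d\epsilon^{-2/3},n/d\}$, and it never exceeds $nd^3/\epsilon$, even for $\omega=3$. Interior-point methods remain preferable when $\epsilon$ is extremely small.

As for core sets, John's theorem (Ref. 8) gives one with $d(d+3)/2$ points. Independent sampling from an optimal design (Ref. 9) gives about $d^2/(4\log(1+\epsilon))$ points; see also Ref. 10. We prove that

$$d+\left\lceil\frac{d(d+1)}{2+4\log(1+\epsilon)}\right\rceil\tag{2}$$

points suffice. For fixed $\epsilon$ and large $d$, this improves the better of these two bounds by a factor of up to 2. Ref. 3 asks for lower bounds. We show that order $d^2$ points are needed for every $\epsilon\le1$, and that the first two terms of the coefficient $1/2-\epsilon+O(\epsilon^2)$ of $d^2$ in (2) are optimal.

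Our iteration combines Khachiyan's dual update with smoothing and stochastic acceleration (Refs. 11–12). The closest algorithmic precedent is the work of Carmon, Jambulapati, Jin, and Sidford (Ref. 13) on matrix games and enclosing balls. There, a factor $\epsilon^{-1/3}$ arises from ball-oracle acceleration (Ref. 14). We borrow from Ref. 13 the use of sketches at several scales, and the use of rejection sampling to keep the iterates independent of the sketches. Sketching was combined with fast matrix multiplication for ellipsoids in Ref. 6. We add two ingredients: a reset rule for the dual weights, which takes the place of the ball oracle, and point-dependent tolerances, which make small sketches of quadratic forms accurate enough.

Section 2 sets up the duality gap. Section 3 constructs the starting point and the tolerances. Section 4 contains the algorithm, its analysis, and the core set results. Section 5 lists open problems.

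**1.1. Notation.** Put $m=d+1$. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. For a vector $w\ge0$, let $|w|=\sum_iw_i$. The $i$th unit vector is $e_i$. We set $L=\lceil\log_2(2n/\epsilon)\rceil$, and $\tilde O$ hides powers of $L$. Real arithmetic, comparisons, square roots, $\exp$, $\log$, and uniform random numbers have unit cost.

We fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Positive-definite matrices can then be inverted at the same cost. We also fix $\kappa\ge1$ and $\theta>0$ such that matrix products with dimensions $\lceil k^\kappa\rceil,k,k$, in any order, cost $O(k^{\kappa+1+\theta})$. The choice $(\kappa,\theta)=(1,\omega-2)$ is always valid.

## 2. Formulations

Let $q^i=((p^i)^T,1)^T\in\mathbb R^m$, and write

$$A[i]=(q^i)^TAq^i,\qquad \Pi(w)=\sum_{i=1}^nw_iq^i(q^i)^T.$$

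A *pass* computes all values $A[i]$, or one matrix $\Pi(w)$, or the images of all $q^i$ under an $m\times m$ matrix. Splitting the points into groups shows that it costs $O((n+m^\kappa)m^{1+\theta})$ operations.

A matrix $X\succ0$ is *feasible* if $X[i]\le1$ for all $i$. For $w\ge0$ with $\Pi(w)\succ0$, define the dual value and the gap by

$$\Psi(w)=\log\det\Pi(w)+m-|w|,\qquad\Gamma(X,w)=-\log\det X-\Psi(w).$$

If $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $X\Pi(w)$, then

$$\Gamma(X,w)=\sum_iw_i(1-X[i])+\sum_j(\lambda_j-1-\log\lambda_j).\tag{3}$$

For feasible $X$, every term is nonnegative.

**Lemma 2.1.** Let $X$ be feasible and $\Gamma(X,w)\le\epsilon\le1$. Then $\mathcal E(X)=\{x:(x^T,1)X(x^T,1)^T\le1\}$ is a $(1+\epsilon)$-approximation, and $\mathcal X=\{p^i:w_i>0\}$ is an $\epsilon$-core set.

*Proof.* Let $\eta$ be the volume of the unit ball in $\mathbb R^d$, and put $\chi=\eta(d^d/m^m)^{1/2}$. Write the quadratic defining $\mathcal E(X)$ as $(x-c)^TQ(x-c)+t$. Then $0<t<1$ and $\det X=t\det Q$, so

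$$\operatorname{vol}\mathcal E(X)=\eta\,[t(1-t)^d]^{1/2}(\det X)^{-1/2}\le\chi(\det X)^{-1/2}.$$

By Lemma 2.1 of Ref. 3,

$$\operatorname{vol}\mathrm{MVEE}(\mathcal X)=\eta\, d^{d/2}\max_u\,(\det\Pi(u))^{1/2},\tag{4}$$

where $u$ ranges over the probability vectors supported on $\mathcal X$. Take $u=w/|w|$ and use $m\log(|w|/m)\le|w|-m$. This gives $\operatorname{vol}\mathrm{MVEE}(\mathcal X)\ge\chi e^{\Psi(w)/2}$. The ratio of the two volumes is therefore at most $e^{\epsilon/2}\le1+\epsilon$. □

For $0<\gamma\le m$, call $(X,w)$ a *$\gamma$-pair* if

$$X\text{ is feasible},\qquad\Gamma(X,w)\le\gamma,\qquad\Pi(w)^{-1}\preceq4X.$$

By (3), the third condition follows from the others when $\gamma\le1/2$. Since $\lambda\le2(\lambda-1-\log\lambda)+2$, every $\gamma$-pair satisfies

$$\max_j\lambda_j\le2\gamma+2,\qquad\sum_j\lambda_j\le|w|\le4m.\tag{5}$$

These notions are invariant under linear changes of coordinates in $\mathbb R^m$. A Cholesky factorization and one pass thus allow us to assume $X=I$.

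## 3. Initial Approximation and Tolerances

**Lemma 3.1.** An $m$-pair can be computed with $O(L)$ passes and inversions.

*Proof.* Start from $w_i=m/n$ and iterate $w_i\leftarrow w_i\,\Pi(w)^{-1}[i]$. It is proved in Ref. 5 that the average $w$ of the first $O(L)$ iterates satisfies $|w|=m$ and $\Pi(w)^{-1}[i]\le2$ for all $i$. Then $X=\Pi(w)^{-1}/2$ is feasible, and the gap is $m\log2$. □

The next procedure constructs a matrix $B$ of small trace. Constraint $i$ will later receive a tolerance that grows with $B[i]$.

**Algorithm 3.1.** Tolerance matrix.

Step 0. Set $S_0=I$ and $B_{-1}=0$. For $j=0,\dots,L-1$, execute Steps 1–2.

Step 1. Set $B_j=B_{j-1}+S_jS_j^T/\|S_j\|^2$ and $\Sigma_j=n^{-1}\sum_iq^i(q^i)^T/B_j[i]$.

Step 2. Set $C_j=S_j^T\Sigma_jS_j$ and $S_{j+1}=S_jC_j(I+C_j)^{-1}$.

Step 3. Return $B=B_{L-1}$.

**Lemma 3.2.** In any coordinates, Algorithm 3.1 costs $O(L)$ passes, and

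$$B\succeq I/m,\qquad\operatorname{trace}B=L,\qquad\frac1n\sum_i\frac{q^i(q^i)^T}{B[i]}\preceq L^2I.\tag{6}$$

*Proof.* All $S_j$ are nonsingular, and $B_0=I/m$. The first two claims follow.

Step 1 gives $\operatorname{trace}C_j\le\|S_j\|^2$. Since $\|S_j\|_{\rm op}\le1$ and $c^2/(1+c)^2\le c/4$ for $c\ge0$, we have

$$\|S_{j+1}\|^2\le\tfrac14\operatorname{trace}C_j\le\tfrac14\|S_j\|^2.$$

Put $\Sigma=\Sigma_{L-1}$. Then $\|\Sigma^{1/2}S_{L-1}\|_{\rm op}^2\le m4^{1-L}\le1$. Also $\Sigma\preceq\Sigma_j$ and $S_j-S_{j+1}=S_j(I+C_j)^{-1}$, so

$$\|\Sigma^{1/2}(S_j-S_{j+1})\|_{\rm op}^2\le\|C_j(I+C_j)^{-2}\|_{\rm op}\le\tfrac14.$$

Telescoping from $S_0=I$ yields $\|\Sigma^{1/2}\|_{\rm op}\le(L-1)/2+1\le L$. □

## 4. First-Order Algorithm

We first describe a random process that halves the gap. We then show how to simulate it while evaluating all the constraints only occasionally.

**4.1. Halving the Gap.** Let $(I,w^0)$ be a $\gamma$-pair with $\epsilon/64<\gamma\le m$, and let $B$ satisfy (6). Define

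$$\beta=\min\{\gamma,1\},\quad K=400,\quad\tau=\frac{1}{10^6L^2},\quad\mu=\frac\gamma{200L},\quad H=\frac m{\tau\gamma},$$

$$\sigma=\frac1{2KH\sqrt\mu},\qquad T=\lceil4/\sigma\rceil,\qquad\rho=10K\gamma^{1/2}\beta^{1/6}.$$

Then $\sigma\le1/800$, $T=\tilde O(m/\sqrt\gamma)$, and $1/100\le(1-\sigma)^T\le1/54$.

The tolerances are $\xi_i=E[i]$, where

$$E=\tau\big((\gamma/m)I+\beta B\big).$$

They satisfy

$$\|q^i\|^2/\xi_i\le H,\qquad E\preceq2\tau LI,\qquad\operatorname{trace}E\le2\tau\gamma L.\tag{7}$$

Put $g_0(M)=0$ and $g_i(M)=(M[i]-1)/\xi_i$ for $i\ge1$. Define

$$f(M)=\mu\log\sum_{i=0}^ne^{g_i(M)},\qquad\pi_i(M)=e^{g_i(M)-f(M)/\mu}.$$

The function $f$ is convex and nonnegative, and $\pi(M)$ is a probability distribution on $\{0,\dots,n\}$. By (7), the second derivative of $f$ in a direction $\Delta$ is at most $\mu H^2\|\Delta\|^2$. Moreover,

$$M[i]\le1+\xi_if(M)/\mu.\tag{8}$$

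**Algorithm 4.1.** Gap halving.

Step 0. Set $X_0=I$ and $\bar w=w^0$. For $t=0,\dots,T-1$, execute Steps 1–4.

Step 1. Set $Z_t=\Pi(w^t)^{-1}$ and $Y_t=(1-\sigma)X_t+\sigma Z_t$.

Step 2. Draw $i_1,\dots,i_T$ independently from $\pi(Y_t)$. Set $\hat v=(\mu/T)\sum_{l:\,i_l\ne0}e_{i_l}/\xi_{i_l}$.

Step 3. Set $w'=(1-\sigma)w^t+\sigma\hat v$, $Z'=\Pi(w')^{-1}$, and $X_{t+1}=(1-\sigma)X_t+\sigma Z'$.

Step 4. If $\|Z'-\Pi(\bar w)^{-1}\|\le\rho$, set $w^{t+1}=w'$. Otherwise *reset*: choose whichever of $w'$, $\bar w$, $(w'+\bar w)/2$ maximizes $\Psi$, and assign it to both $w^{t+1}$ and $\bar w$.

Step 5. Return $X^+=X_T-(f(X_T)/\mu)E$ and $w^T$.

**4.2. Analysis.** Every weight vector $w$ among the $w^t$, $w'$, $\bar w$ satisfies $\Pi(w)\succeq(1-\sigma)^T\Pi(w^0)$. Hence

$$\Pi(w)^{-1}\preceq KI,\qquad\text{and also}\qquad X_t\succeq I/100.\tag{9}$$

On $\{0\prec Z\preceq KI\}$, the function $-\log\det$ is strongly convex with modulus $K^{-2}$. Since $I$ is feasible, $\Psi(w)\le0$ for all $w$, while $\Psi(w^0)\ge-\gamma$. Define

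$$\Phi_t=f(X_t)-\log\det X_t-\Psi(w^t),\qquad\delta_t=\Psi(w^{t+1})-\Psi(w')\ge0.$$

**Lemma 4.1.** We have $\Phi_t\ge0$. Conditionally on the first $t$ iterations,

$$\mathbb E[\Phi_{t+1}+\delta_t]\le(1-\sigma)\Phi_t+\sigma\gamma/100.$$

*Proof.* By (5) and (6),

$$\sum_iw^0_i\xi_i=\langle\Pi(w^0),E\rangle\le\tau\big(4\gamma+\beta L(2\gamma+2)\big)\le8\tau\gamma L\le\mu/2.\tag{10}$$

As $\sum_i\hat v_i\xi_i\le\mu$, all later weight vectors satisfy $\sum_iw_i\xi_i\le\mu$. For $M\succ0$, (8) gives

$$\log\det M+\Psi(w)\le\langle\Pi(w),M\rangle-|w|\le\frac{f(M)}\mu\sum_iw_i\xi_i.\tag{11}$$

This proves $\Phi_t\ge0$.

Let $v=\mathbb E\hat v$, so that $v_i=\mu\pi_i(Y_t)/\xi_i$. The tangent function of $f$ at $Y_t$ is $M\mapsto\langle\Pi(v),M\rangle-|v|$ plus $\mu$ times the entropy of $\pi(Y_t)$. This entropy is at most $L$. We have $X_{t+1}-Y_t=\sigma(Z'-Z_t)$ and $\mu H^2\sigma^2=1/(4K^2)$. Smoothness and convexity therefore give

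$$f(X_{t+1})\le(1-\sigma)f(X_t)+\sigma\big(\langle\Pi(v),Z'\rangle-|v|+\mu L\big)+\frac{\|Z'-Z_t\|^2}{8K^2},$$

$$-\log\det X_{t+1}\le-(1-\sigma)\log\det X_t-\sigma\log\det Z'.$$

Put $D=\langle Z_t^{-1},Z'\rangle-m-\log\det(Z_t^{-1}Z')$. Expanding $\langle\Pi(w'),Z'\rangle=m$ gives the identity

$$\Psi(w')=(1-\sigma)(\Psi(w^t)+D)+\sigma\big(\langle\Pi(\hat v),Z'\rangle-|\hat v|-\log\det Z'\big).$$

Strong convexity gives $(1-\sigma)D\ge\|Z'-Z_t\|^2/(4K^2)$. Combining these relations, we ob􀀁tain

$$\Phi_{t+1}+\delta_t\le(1-\sigma)\Phi_t+\sigma\mu L+\sigma\big(\langle\Pi(v-\hat v),Z'\rangle-|v|+|\hat v|\big)-\frac{\|Z'-Z_t\|^2}{8K^2}.$$

If $Z'$ is replaced by $Z_t$ in the large parenthesis, that parenthesis has mean zero. What is left of the last two terms is

$$\sigma\langle\Pi(v-\hat v),Z'-Z_t\rangle-\frac{\|Z'-Z_t\|^2}{8K^2}\le2K^2\sigma^2\|\Pi(v-\hat v)\|^2.$$

By (7) and independence, its mean is at most $2K^2\sigma^2\mu^2H^2/T\le\sigma\mu/8$. Finally, $\mu L+\mu/8\le\gamma/100$. □

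**Lemma 4.2.** With probability at least $0.85$, Algorithm 4.1 makes fewer than $\beta^{-1/3}$ resets and returns a $(\gamma/2)$-pair.

*Proof.* We have $\Phi_0\le\gamma+\mu L=1.005\gamma$. Iterating Lemma 4.1, and separately summing it, gives

$$\mathbb E\Phi_T\le0.03\gamma,\qquad\mathbb E\sum_t\delta_t\le1.05\gamma.$$

The value $\Psi(\bar w)$ never decreases, and its total increase is at most $\gamma$. At a reset, let $\bar Z=\Pi(\bar w)^{-1}$ for the old $\bar w$. The sum of $\delta_t$ and the increase of $\Psi(\bar w)$ is at least

$$2\Psi\Big(\frac{w'+\bar w}2\Big)-\Psi(w')-\Psi(\bar w)=2\log\det\frac{Z'+\bar Z}2-\log\det Z'-\log\det\bar Z\ge\frac{\rho^2}{4K^2}.$$

The equality uses $Z'^{-1}+\bar Z^{-1}=Z'^{-1}(Z'+\bar Z)\bar Z^{-1}$. As $\rho^2/(4K^2)=25\gamma\beta^{1/3}$, the expected number of resets is at most $0.082\beta^{-1/3}$. By Markov's inequality, with probability at least $0.85$ there are fewer than $\beta^{-1/3}$ resets and $\Phi_T\le\gamma/2$. Assume that both hold.

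By (10) and (11), $\log\det X_T\le\gamma+f(X_T)/2$. Since $f(X_T)\le\Phi_T+\log\det X_T$, it follows that $f(X_T)\le3\gamma$. Now (7) and (9) show that

$$(f(X_T)/\mu)E\preceq1200\tau L^2I\preceq X_T/4.$$

Thus $X^+\succeq\frac34X_T$, and $X^+$ is feasible by (8). Using $-\log(1-\lambda)\le4\lambda/3$ on $[0,1/4]$, we get

$$\log\det X_T-\log\det X^+\le\frac{400}3\,\frac{f(X_T)}\mu\operatorname{trace}E\le f(X_T).$$

Therefore $\Gamma(X^+,w^T)\le\Phi_T\le\gamma/2$.

It remains to check that $Z_T:=\Pi(w^T)^{-1}\preceq4X^+$. This is automatic if $\gamma\le1$. If $\gamma>1$, there are no resets, so $Z_t\succeq(1-\sigma)^{T-t}Z_T$. Hence

$$X_T\succeq\sum_{t=1}^T\sigma(1-\sigma)^{2(T-t)}Z_T\succeq0.49\,Z_T,$$

which suffices. □

**4.3. Estimating Quadratic Forms.** The next lemma estimates all values $\Delta[i]$ at a cost that grows only linearly with $\|\Delta\|$. Put $\zeta=1/(2\lceil\log_2(2T)\rceil)$.

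**Lemma 4.3.** Let $r>0$ and $\ell=\lceil mr/\sqrt{\gamma\beta}\rceil$. There is a random preprocessing step, costing $\tilde O(1)$ passes, with the following property. Fix any symmetric $\Delta$ with $\|\Delta\|\le r$. With probability at least $1-1/(100T)$ over the preprocessing, a deterministic query returns every $\Delta[i]$ to within $\zeta\xi_i$, using

$$\tilde O\big(n\ell m^\theta+m^{\kappa+1+\theta}\big)\text{ operations.}\tag{12}$$

*Proof.* If $\ell\ge m$, use one pass. Otherwise, let $S,S'$ be independent $k\times m$ matrices with independent uniform entries $\pm k^{-1/2}$, where $k\ge\ell$ is chosen below. For $q=q^i$, consider the standard bilinear sketch

$$Q_i=(Sq)^T(S\Delta S'^T)(S'q).$$

*Variance.* Write $S^TSq=q+x$ and $S'^TS'q=q+x'$. The vectors $x,x'$ are independent and centered, with covariance

$$k^{-1}\big(\|q\|^2I+qq^T-2\operatorname{diag}(q_j^2)\big)\preceq2\|q\|^2I/k.$$

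The error $F=Q_i-\Delta[i]$ is the sum of the uncorrelated centered terms $x^T\Delta q$, $q^T\Delta x'$, and $x^T\Delta x'$. Hence

$$\mathbb EF^2\le\frac4k\|q\|^2\|\Delta q\|^2+\frac4{k^2}\|q\|^4\|\Delta\|^2.\tag{13}$$

Call $i$ *heavy* if $\|\Delta q^i\|^2>\ell\gamma\beta B[i]/m$. By (6),

$$\sum_i\frac{\|\Delta q^i\|^2}{B[i]}\le nL^2\|\Delta\|^2\le\frac{nL^2\ell^2\gamma\beta}{m^2}.$$

So at most $nL^2\ell/m$ indices are heavy. The definition of $\xi_i$ gives

$$\xi_i^2/\tau^2\ge\gamma\beta\|q\|^2B[i]/m\ge\gamma\beta\|q\|^4/m^2.$$

For an index that is not heavy, (13) thus becomes

$$\mathbb EF^2\le8\ell\xi_i^2/(k\tau^2).\tag{14}$$

*Detecting unreliable estimates.* The error $F$ is a polynomial of degree at most 4 in independent signs. The Bonami inequality (Ref. 15, Theorem 9.21) gives $\|F\|_{L^p}\le(p-1)^2\|F\|_{L^2}$ for $p\ge2$. Taking $p=4$ and applying Hölder's inequality yields $\mathbb E|F|\ge\|F\|_{L^2}/81$. Since $\mathbb EF=0$, the Cauchy–Schwarz inequality then shows that each of $F\ge0$ and $F\le0$ has probability at least $162^{-2}$. Taking $p=J$ shows that $|F|>eJ^2\|F\|_{L^2}$ has probability at most $e^{-J}$.

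Use $J$ independent pairs $(S,S')$, where $J=O(\log(nT))$ satisfies

$$2e^{-J/162^2}+Je^{-J}\le1/(100nT).$$

Set $k=\ell\lceil(16J^2/(\tau\zeta))^2\rceil=\tilde O(\ell)$. With the required probability, two statements hold for every $i$:

- $\Delta[i]$ lies between the smallest and the largest of its $J$ estimates.
- These estimates differ by at most $2eJ^2\|F\|_{L^2}$. By (14), this is at most $\zeta\xi_i$ unless $i$ is heavy.

The query returns the first estimate if the $J$ estimates differ by at most $\zeta\xi_i$. It computes the other values $\Delta[i]$ exactly. On the event above, all answers are accurate and only heavy indices are computed exactly.

*Cost.* The preprocessing stores all $Sq^i$ and $S'q^i$. A query forms the matrices $S\Delta S'^T$ in $\tilde O(m^{\kappa+1+\theta})$ operations and evaluates the estimates in $\tilde O((n+k^\kappa)k^{1+\theta})$ operations. The exact values, computed together, cost $O((nL^2\ell/m+m^\kappa)m^{1+\theta})$. Each cost is within (12). □

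**4.4. Implementation.**

**Lemma 4.4.** A $\gamma$-pair with $\epsilon/64<\gamma\le m$ can be converted into a $(\gamma/2)$-pair in an expected number of operations

$$\tilde O\big((n+m^{\kappa+1})m^{1+\theta}\beta^{-1/3}+m^{\omega+1}/\beta\big).\tag{15}$$

*Proof.* Change coordinates so that $X=I$, and compute $B$ and the $\xi_i$. We simulate Algorithm 4.1, abandoning the attempt if the number of resets reaches $\beta^{-1/3}$.

*(a) Stages.* The resets divide the iterations into stages. Consider a stage beginning at $t_0$. Put $\bar X=X_{t_0}$ and $\bar Z=Z_{t_0}$, and compute all $\bar X[i]$ and $\bar Z[i]$ in two passes. Within the stage, $\|Z_t-\bar Z\|\le\rho$ and

$$Y_t=\alpha_t\bar X+(1-\alpha_t)\bar Z+R_t,\qquad\alpha_t=(1-\sigma)^{t-t_0+1}.$$

Here $R_t=(1-\sigma)U_t+\sigma(Z_t-\bar Z)$, where $U_{t_0}=0$ and $U_{t+1}=(1-\sigma)U_t+\sigma(Z_{t+1}-\bar Z)$. Since $\|U_t\|\le\rho$, we have

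$$R_{t_0}=0,\qquad\|R_{t+1}-R_t\|\le4\sigma\rho.\tag{16}$$

*(b) Blocks.* Divide each stage into blocks of $h=\lceil1/(8\sigma\rho H)\rceil$ iterations, the last possibly shorter. By (7) and (16), $R_t[i]$ stays within $\xi_i/2$ of its value at the start of the block. We have

$$T/h\le8\sigma T\rho H=\tilde O(m\beta^{-1/3}),$$

and the same bound holds for the total number of blocks.

Let $R^{(j)}$ be the value of $R_t$ at the start of block $j=0,1,\dots$ of a stage. For $j\ge1$, let $2^l$ be the largest power of 2 dividing $j$. We estimate $R^{(j)}[i]$ by adding an estimate of $(R^{(j)}-R^{(j-2^l)})[i]$ to the stored estimate of $R^{(j-2^l)}[i]$. The increment is estimated by Lemma 4.3 with $r=4\sigma\rho h2^l$. There is one preprocessing step for each $l$, shared by all stages. At most $\lceil\log_2(2T)\rceil$ errors accumulate, so the total error is at most $\xi_i/2$ if the queries succeed.

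At level $l$ there are at most $T/(h2^l)$ queries. The sum of their parameters $\ell$ is at most

$$T/h+4\sigma Tm\rho/\sqrt{\gamma\beta}=\tilde O(m\beta^{-1/3}).$$

By (12), the cost of all queries is within the first term of (15).

*(c) Sampling.* At the start of a block, (a) and (b) provide affine functions $a_i(\alpha)$, with $a_0=0$, such that

$$|a_i(\alpha_t)-g_i(Y_t)|\le1$$

throughout the block. Construct their upper envelope $a(\alpha)=\max_ia_i(\alpha)$ in $O(n\log n)$ operations, and define

$$y_i(t)=\exp\big(\max\{\lceil a_i(\alpha_t)-a(\alpha_t)\rceil,-L\}\big).$$

The function $a_i-a$ is concave and nonpositive, and $\alpha_t$ is monotone. Hence $y_i(t)$ changes at most $2L$ times in the block. We find these times by binary search, first for the maximum and then for the level crossings on either side. A binary tree of partial sums then maintains the $y_i(t)$ at a cost of $\tilde O(n)$ per block. It yields an index with probability proportional to $y_i(t)$ in $O(\log n)$ operations.

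Accept a proposed index $i$ with probability

$$e^{g_i(Y_t)-a(\alpha_t)-1}/y_i(t)\le1.$$

An accepted index has exactly the law $\pi(Y_t)$. With $\Lambda=\sum_ie^{a_i(\alpha_t)-a(\alpha_t)}\ge1$, the acceptance rate is at least $e^{-2}\Lambda/(e\Lambda+1)>1/30$.

We draw proposals in groups of $T$ and keep the first $T$ that are accepted. The expected number of groups per iteration is $O(1)$. The exact values $Y_t[i]$ for a group cost $O((T+m)m^{\omega-1})$ operations, as do the update and inversion of $\Pi(w^t)$. We store $w^t$ as a scalar times a vector, so only the sampled entries are touched between resets. All $T$ iterations thus cost $\tilde O(T(T+m)m^{\omega-1})=\tilde O(m^{\omega+1}/\beta)$. A reset adds $O(n+m^3)$ operations.

*(d) Probability of success.* A *history* is a sequence of accepted indices. It determines all iterates and all query matrices. For a fixed outcome of the preprocessing, call a history *good* if all its queries meet the guarantees of Lemma 4.3. By (c), each good history has the same probability in the simulation as in Algorithm 4.1.

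In Algorithm 4.1, the history is independent of the preprocessing and produces at most $T$ queries. It is therefore good with probability at least $0.99$. Hence, with probability at least $0.84$, the simulation follows a good history satisfying Lemma 4.2. Apply Markov's inequality to the number of proposal groups drawn before any query fails. With probability at least $1/2$, the simulation then returns a $(\gamma/2)$-pair within a budget of order (15).

We stop an attempt if it exceeds this budget or meets an undefined operation. We verify its output in $O(1)$ passes and $O(m^3)$ further operations, and repeat with fresh randomness if necessary. □

**4.5. Complexity Bound.**

**Algorithm 4.2.** Approximation of MVEE($\mathcal S$).

Step 0. Input $\mathcal S$ and $\epsilon\in(0,1]$.

Step 1. Compute an $m$-pair $(X,w)$ by Lemma 3.1, and set $\gamma=m$.

Step 2. While $\gamma>\epsilon/64$, update $(X,w)$ by Lemma 4.4 and halve $\gamma$.

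Step 3. Draw $k=\lceil256m^2/\epsilon\rceil$ independent indices $i_l$ from $w/|w|$, and set $\hat w=(|w|/k)\sum_le_{i_l}$. Repeat until $\Pi(\hat w)\succ0$ and $\Gamma(X,\hat w)\le\epsilon$.

Step 4. Return $\mathcal E(X)$, in the original coordinates, and $\{p^i:\hat w_i>0\}$.

**Theorem 4.1.** Let $\mathcal S$ consist of $n$ points with affine hull $\mathbb R^d$, let $\epsilon\in(0,1]$, and let $\omega,\kappa,\theta$ be as in Section 1.1. Algorithm 4.2 returns a $(1+\epsilon)$-approximation to MVEE($\mathcal S$) and an $\epsilon$-core set of size $O(d^2/\epsilon)$. Its output is always correct, and its expected number of operations is

$$\tilde O\big((n+d^{\kappa+1})\,d^{1+\theta}\epsilon^{-1/3}+d^{\omega+1}/\epsilon\big).$$

In particular, $(\kappa,\theta)=(1,\omega-2)$ gives (1).

*Proof.* Correctness follows from Lemma 2.1. Step 2 applies Lemma 4.4 $O(L)$ times, each time with $\beta\ge\epsilon/64$.

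To analyze Step 3, use coordinates in which $X=I$, so that $\|q^i\|\le1$. By (3), the eigenvalues of $\Pi(w)$ are at most 2. In that range, $(\lambda-1)^2\le4(\lambda-1-\log\lambda)$. By (3) and (5), the nonnegative variable

$$\Theta=\sum_i\hat w_i(1-X[i])+\|\Pi(\hat w)-I\|^2$$

has mean at most $4\gamma+16m^2/k\le\epsilon/8$. So $\Theta\le\epsilon/4$ with probability at least $1/2$. In that case all eigenvalues of $\Pi(\hat w)$ are at least $1/2$, where $\lambda-1-\log\lambda\le(\lambda-1)^2$. Hence $\Gamma(X,\hat w)\le\Theta\le\epsilon$. Each trial costs $\tilde O(n+km^{\omega-1})$, which is within the bound. □

**Remark 4.1.** One may take $\omega=2.372$ (Ref. 16). Recent preprints allow every $\omega>9/4$ (Ref. 17) and every $\theta>1/(4\kappa)$ (Ref. 18, Theorem 1.2). With these values, (1) becomes $\tilde O(nd^{1.251}\epsilon^{-1/3}+d^{3.251}/\epsilon)$, and larger $\kappa$ brings the exponent $1+\theta$ arbitrarily close to 1. The proof of Theorem 4.1 does not depend on these results.

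**4.6. Core Set Results.** We now ask how small a core set can be. The next theorem is an existence statement; we do not claim that its set can be found within (1). Its proof is a backward deletion. The resulting product of ratios extends the one in the Pełczyński–Szarek refinement of the Dvoretzky–Rogers bound (Ref. 19), which concerns bases.

**Theorem 4.2.** For every $\epsilon>0$, every finite set with affine hull $\mathbb R^d$ has an $\epsilon$-core set whose size is at most (2).

*Proof.* Let $\Omega(\mathcal X)=\max_u\det\Pi(u)$ as in (4), and put $\varphi(k)=\prod_{j=1}^d(1-j/k)$. By John's theorem, some $\mathcal X\subseteq\mathcal S$ with at most $N=d(d+3)/2$ points has $\Omega(\mathcal X)=\Omega(\mathcal S)$.

Suppose that the current set has $k>m$ points. Take an optimal $u$ for it, and delete a point $i$ with $u_i\le1/k$. If $u_i=0$, then $\Omega$ is unchanged. Otherwise, the optimality conditions give $\Pi(u)^{-1}[i]=m$ (Ref. 3, Section 2). Passing to $(u-u_ie_i)/(1-u_i)$ then multiplies the determinant by

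$$\frac{1-mu_i}{(1-u_i)^m}\ge\frac{1-m/k}{(1-1/k)^m}=\frac{\varphi(k-1)}{\varphi(k)}.$$

The inequality holds because the left side decreases on $[0,1/m]$.

Repeat until at most $k$ points remain, where $k$ is now the value (2); note that $m\le k\le N$. Since $N-d=d(d+1)/2$, the loss in $\log\Omega$ is at most

$$\log\frac{\varphi(N)}{\varphi(k)}=\sum_{j=1}^d\int_k^N\frac{j\,dx}{x(x-j)}\le\frac{d(d+1)}2\int_k^N\frac{dx}{(x-d)^2}=\frac{d(d+1)}{2(k-d)}-1.$$

This is at most $2\log(1+\epsilon)$, and (4) completes the proof. □

For the lower bound we use the Kerdock bases (Ref. 20). If $s\ge4$ is a power of 4, then $\mathbb R^s$ has $s/2$ orthonormal bases in which all entries, and all inner products between vectors of different bases, equal $\pm s^{-1/2}$. The construction also borrows two ideas from the theory of equiangular lines: placing flat vectors on the blocks of a design (Ref. 21), and appending coordinates that identify the basis (compare Ref. 22).

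**Theorem 4.3.** There are finite sets $\mathcal S_d\subseteq\mathbb R^d$ with the following properties as $d\to\infty$.

(i) For every $\epsilon\le1$, each $\epsilon$-core set of $\mathcal S_d$ has at least $(1/28-o(1))d^2$ points.

(ii) For fixed $\epsilon\in(0,1/100]$, each $\epsilon$-core set has at least $(1/2-\epsilon-15\epsilon^{3/2}-o(1))d^2$ points.

*Proof.* Let $s\to\infty$ through powers of 4, and let $r\ge s$ be prime. Suppose first that $d=d_1+d_2+d_3$, where

$$d_1=sr,\qquad d_2=\sqrt s\,r,\qquad d_3=\sqrt s\,r/2.$$

*Construction.* Index the coordinates of $\mathbb R^{d_1}$ by $\{0,\dots,s-1\}\times\mathbb Z_r$. The $r^2$ lines $\{(j,c+c'j):0\le j<s\}$ have $s$ coordinates each. Two lines share at most one coordinate, and every coordinate lies on $r$ lines. Place a copy of the Kerdock bases on every line. This gives $r^2s/2=d_2d_3$ bases, which we label by the pairs $(a,b)$ with $1\le a\le d_2$ and $1\le b\le d_3$. For each vector $x$ of basis $(a,b)$, form the unit vector

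$$z=d^{-1/2}\big(\sqrt{d_1}\,\varsigma_xx,\ \sqrt{d_2}\,e_a,\ \sqrt{d_3}\,\varsigma_{ab}e_b\big),$$

with signs $\varsigma_x,\varsigma_{ab}$ chosen below. There are $N=d_1^2/2=(1/2-o(1))d^2$ such vectors. Let $\mathcal S_d$ consist of all $\pm z$.

View $zz^T$ as a $3\times3$ block matrix. Let $W_z$ retain its off-diagonal entries in block $(1,1)$ and all its entries in blocks $(2,3)$ and $(3,2)$, with zeros elsewhere. Since $2d_2d_3=d_1^2/s$,

$$z'^TW_zz'=\langle W_z,W_{z'}\rangle=\frac{d_1^2}{d^2}\Big((x^Tx')^2-\sum_jx_j^2x_j'^2+\frac{\mathbf 1_{\text{same basis}}}s\Big)=\frac{2N}{d^2}\mathbf 1_{z=z'}.\tag{17}$$

To check the last equality, note that the first two terms cancel for different lines, and also for different bases on one line. Within one basis, the last two terms cancel.

*The whole set.* Put $A=(d/N)\sum_zzz^T$. Each basis sums to the projection onto its line, so counting shows that all three diagonal blocks of $A$ are identities. Write $A=I+A_1+A_2$, where $A_1=(d/N)\sum_zW_z$.

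The matrix $A_1$ is supported on blocks $(2,3)$ and $(3,2)$, with entries $\varsigma_{ab}/\sqrt{d_2d_3}$. Thus $\|A_1\|^2=2$. A random $d_2\times d_3$ sign matrix has expected operator norm $O(\sqrt{d_2})$, so we can fix the $\varsigma_{ab}$ with $\|A_1\|_{\rm op}=o(1)$. The matrix $A_2$ consists of the other off-diagonal blocks. For random signs $\varsigma_x$,

$$\mathbb E\|A_2\|^2=2d_1(d_2+d_3)/N=6/\sqrt s,$$

so we can fix them with $\|A_2\|=o(1)$. Since $A-I$ has trace zero, expanding the logarithm gives $\log\det A=-1+o(1)$.

By symmetry, $\mathrm{MVEE}(\mathcal S_d)=\{y:y^TM^*y\le1\}$ for some $M^*\succ0$. We have $\langle M^*,A\rangle\le d$, and hence $\log\det M^*\le1+o(1)$.

*A core set.* Let $\mathcal Z$ be the set of vectors $z$ such that $z$ or $-z$ belongs to a given $\epsilon$-core set, and let $k=|\mathcal Z|$. For $0<\alpha<d/2$, put

$$Y=\alpha\,(d/N)\sum_{z\in\mathcal Z}W_z.$$

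Then $\operatorname{trace}Y=0$. By (17), $\|Y\|^2=2\alpha^2k/N$, and $z^TYz=2\alpha/d$ for $z\in\mathcal Z$. If $\|Y\|_{\rm op}<1$, the matrix $(I-Y)/(1-2\alpha/d)$ therefore defines an ellipsoid containing the core set. Comparing its volume with that of $\mathrm{MVEE}(\mathcal S_d)$ gives

$$2\alpha+\log\det(I-Y)\le1+2\log(1+\epsilon)+o(1).\tag{18}$$

For (i), take $\alpha=\sqrt{N/(8k)}$. Then $\|Y\|=1/2$ and $\log\det(I-Y)\ge-1/4$. So (18) gives $\sqrt{N/(2k)}\le2.64$ for large $d$, whence $k\ge N/14$.

For (ii), take $\alpha=1$ and put $\nu=1-k/N$. Suppose first that $\nu\le1/10$. By (17), $\|Y-A_1\|^2=2\nu$. Both the operator norm and the Schatten 3-norm of $A_1$ are $o(1)$. The corresponding norms of $Y$ are thus at most $\sqrt{2\nu}+o(1)\le1/2$. On $[-1/2,1/2]$, we have $\log(1-\lambda)\ge-\lambda-\lambda^2/2-2|\lambda|^3/3$. Therefore

$$\log\det(I-Y)\ge-(1-\nu)-2\nu^{3/2}-o(1),$$

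and (18) yields

$$\nu-2\nu^{3/2}\le2\epsilon+o(1).\tag{19}$$

If instead $\nu>1/10$, we could enlarge the core set until $\nu=1/10-o(1)$. The left side of (19) would then exceed $0.03$, a contradiction. So (19) holds with $\nu\le1/10$. It gives first $\nu\le6\epsilon$, and then $\nu\le2\epsilon+30\epsilon^{3/2}+o(1)$. This proves (ii).

For general $d$, let $s$ grow slowly. By the prime number theorem, we can choose $r$ so that $d_1+d_2+d_3$ is at most $d$ and equals $(1-o(1))d$. Add the points $\pm e_j$ in the unused coordinates, and extend $A$ and the enclosing ellipsoid's matrix by an identity block. The argument is otherwise unchanged. □

## 5. Conclusions and Future Work

For fixed $\epsilon$ and $n\ge d^2$, a $(1+\epsilon)$-approximate minimum-volume ellipsoid can be found in $\tilde O(nd^{\omega-1})$ expected operations. The term that depends on $n$ grows only as $\epsilon^{-1/3}$. For small fixed $\epsilon$ and $d\to\infty$, the worst-case size of a smallest $\epsilon$-core set is $(1/2-\epsilon+O(\epsilon^{3/2})+o(1))d^2$.

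Several questions remain. Our algorithm is randomized and carries large constants and logarithmic factors, so a deterministic or practical version would be of interest. We do not know whether the term $d^{\omega+1}/\epsilon$ can be removed when $n<d^2$. Finally, Theorems 4.2 and 4.3 leave open the exact coefficient of $d^2$ for a given $\epsilon$.

## References

1. Todd, M. J., *Minimum-Volume Ellipsoids: Theory and Algorithms*, SIAM, Philadelphia, 2016.
2. Khachiyan, L. G., *Rounding of Polytopes in the Real Number Model of Computation*, Mathematics of Operations Research, Vol. 21, pp. 307–320, 1996.
3. Kumar, P., and Yildirim, E. A., *Minimum-Volume Enclosing Ellipsoids and Core Sets*, Journal of Optimization Theory and Applications, Vol. 126, pp. 1–21, 2005.
4. Todd, M. J., and Yildirim, E. A., *On Khachiyan's Algorithm for the Computation of Minimum-Volume Enclosing Ellipsoids*, Discrete Applied Mathematics, Vol. 155, 2007.
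5. Cohen, M. B., Cousins, B., Lee, Y. T., and Yang, X., *A Near-Optimal Algorithm for Approximating the John Ellipsoid*, COLT, pp. 849–873, 2019.
6. Woodruff, D. P., and Yasuda, T., *John Ellipsoids via Lazy Updates*, arXiv:2501.01801, 2025.
7. Li, X., Yu, J., Jiang, J., Gao, J., and Han, A., *Beyond Averaging in John Ellipsoid Approximation: High-Accuracy Algorithms in the Leverage-Score Model*, arXiv:2606.20082, 2026.
8. John, F., *Extremum Problems with Inequalities as Subsidiary Conditions*, Studies and Essays Presented to R. Courant, Interscience, New York, pp. 187–204, 1948.
9. Singh, M., and Xie, W., *Approximation Algorithms for D-Optimal Design*, Mathematics of Operations Research, Vol. 45, 2020.
10. Bhaskara, A., Mahabadi, S., and Vakilian, A., *Tight Bounds for Volumetric Spanners and Applications*, NeurIPS, 2023.
11. Nesterov, Yu., *Smooth Minimization of Non-Smooth Functions*, Mathematical Programming, Vol. 103, 2005.
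12. Lan, G., *An Optimal Method for Stochastic Composite Optimization*, Mathematical Programming, Vol. 133, 2012.
13. Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A., *A Whole New Ball Game: A Primal Accelerated Method for Matrix Games and Minimizing the Maximum of Smooth Functions*, arXiv:2311.10886, 2023.
14. Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., and Tian, K., *Acceleration with a Ball Optimization Oracle*, NeurIPS, 2020.
15. O'Donnell, R., *Analysis of Boolean Functions*, Cambridge University Press, 2014.
16. Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., and Zhou, R., *More Asymmetry Yields Faster Matrix Multiplication*, arXiv:2404.16349, 2024.
17. OpenAI, *An Upper Bound of 9/4 for the Matrix Multiplication Exponent*, Preprint, github.com/openai/math, 2026.
18. Amanov, A., van den Berg, M., and Zuiddam, J., *Multiplying Matrices via Polynomials: Exposition and Barriers*, arXiv:2610.30054, 2026.
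19. Pełczyński, A., and Szarek, S. J., *On Parallelepipeds of Minimal Volume Containing a Convex Symmetric Body in* $\mathbb R^n$, Mathematical Proceedings of the Cambridge Philosophical Society, Vol. 109, 1991.
20. Calderbank, A. R., Cameron, P. J., Kantor, W. M., and Seidel, J. J., $\mathbb Z_4$*-Kerdock Codes, Orthogonal Spreads, and Extremal Euclidean Line-Sets*, Proceedings of the London Mathematical Society, Vol. 75, 1997.
21. Fickus, M., Mixon, D. G., and Tremain, J. C., *Steiner Equiangular Tight Frames*, Linear Algebra and Its Applications, Vol. 436, 2012.
22. de Caen, D., *Large Equiangular Sets of Lines in Euclidean Space*, Electronic Journal of Combinatorics, Vol. 7, R55, 2000.
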